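# Average-Case Confidential Language Modelling: Memorization Can Be Bounded by Excess Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models memorize secrets, and known lower bounds suggest that accuracy can force them to. We study how much memorization is forced when the goal is low perplexity on whole documents, drawn i.i.d. from an unknown distribution on a finite set. We measure leakage by the expected KL divergence between the outcomes of training with a document and training with that document masked.

Take any learner that reaches excess log loss $K$ per document from $n$ documents. We prove that there is a learner on $2n$ documents whose excess loss and leakage per document sum to at most $3K$. For $0<\alpha\le1$ and $B>1$, there is also a learner on $O(Bn/\alpha)$ documents with excess loss at most $(1+\alpha)K+\alpha/n$ whose leakage, *summed over the entire corpus*, is $O((nK+1)/(\alpha^2\log B))$. Each learner works for all distributions at once and needs no detector of secrets. Document length, vocabulary and model size enter only through $K$. The order $nK$ is optimal at constant data overhead. The guarantees are average-case, and we do not give efficient algorithms.

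## 1 Introduction

Language models are trained on dialogues, e-mail and source code, and they can reproduce account numbers and keys found there (Carlini et al., 2019, 2021). It matters whether this is a defect of present training methods or a requirement of predicting text well.

Theory points to the second possibility. Feldman (2020) showed that long-tailed data can make memorization necessary. Brown et al. (2021) exhibited prediction tasks in which every accurate learner stores a constant fraction of its training set, including bits that say nothing about the underlying distribution.

Citing the first of these results, Zhao, Li and Wang (2022) proposed *confidentiality*: training with a secret should look like training with `<MASK>` in its place. They achieve it by combining redaction with differentially private optimization. Three issues remain:

- The perplexity cost is measured but not bounded.
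- The advantage over differential privacy depends on a detector of secrets.
- The guarantee for all secrets together weakens linearly with the number that the detector misses.

Behind these issues is one question: how much must a language model of a given quality reveal about its training text? We show that, on average over i.i.d. documents, it need reveal only about as much per document as it has left to learn. The relevant quantity is the *excess* loss, the gap between cross-entropy and the entropy of the source. The entropy itself, which includes the random digits of identifiers and keys, does not appear.

We make four contributions, all for i.i.d. documents from a finite set and log loss on whole documents.

1. We introduce Committee-Guided Distillation (CGD). With a minimax argument, it converts any learner into one with nearly the same excess loss $K$ and total expected leakage $O(nK+1)$, at constant data overhead. The total tends to zero as the overhead grows (Theorem 7).
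2. We show that the baseline in this bound need not be the entropy. It can be the loss that a learner with more data actually attains (Theorem 7).
3. Given a screening policy, we bound the leakage about flagged text using the excess loss of *filling in that text*. Masking whole documents gives the bound $3K$ above (Theorem 8).
4. We show that the order $nK$ cannot be improved at constant overhead (Theorem 9).

We know of no earlier reduction that bounds the memorization needed for log-loss learning by the excess loss of an arbitrary learner. Our reductions are existence results. They do not give worst-case confidentiality or differential privacy.

## 2 Background & Related Work

Let $\mathcal Y$ be a finite set of documents, such as all token sequences up to some length. A language model is a distribution $Q$ on $\mathcal Y$. A learner $A$ maps a fixed number of documents, possibly at random, to a model. If the training documents and a test document $z$ are i.i.d. from $P$, its loss and excess loss are

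$$L_P(A)=\mathbb E[-\ln Q(z)],\qquad K_P(A)=L_P(A)-H(P)=\mathbb E\,\mathrm{KL}(P\|Q).$$

Brown et al. (2021) measure memorization by the mutual information $I(W;D)$ between the released model $W$ and the corpus $D$, with $P$ held fixed. Knowledge of $P$ therefore does not count. Feldman, Kornowski and Lyu (2025) give $d$-dimensional classification tasks that are solvable from $O(1)$ examples but then require $\Omega(d)$ bits of memorization. They also determine how this decays with more data in those tasks.

These lower bounds score a single predicted label or symbol. Our upper bounds use the loss on the whole document, so the results are consistent. In particular, we do not claim to preserve accuracy on every downstream task.

Ghazi et al. (2022) and Ganesh et al. (2025) study worst-case protection of attributes and of designated secrets. The closest reduction is that of Afzali et al. (2026), who use private synthetic data to make any learner that is accurate in total variation approximately differentially private. Their guarantee is stronger in kind. However, a model with small loss per token can be nearly singular to $P$ on long documents, and then total variation says nothing. Our results cover this regime, where $K\gg1$.

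Several ingredients come from earlier work:

- Our leakage measure is a form of on-average or leave-one-out KL stability (Wang, Lei and Fienberg, 2016; Raginsky et al., 2016; Feldman and Steinke, 2018).
- CGD is an exponential mechanism (McSherry and Talwar, 2007). It uses geometric means of models, as Vyas, Kakade and Barak (2023) do for generated outputs, and divides by a prior as in the committee machine of Tresp (2000).
- Teaching a student through its mistakes echoes Hardt and Rothblum (2010).
- Theorem 8 uses posterior sampling, whose privacy was studied by Dimitrakakis et al. (2014) and Wang, Fienberg and Smola (2015). It also uses the identity between Bayes excess log loss and conditional mutual information (see Xu and Raginsky, 2022).

Classical analyses of Gibbs posteriors (Zhang, 2006) pay for the divergence from a fixed prior, which includes everything the model has learned about $P$. The key step in our analysis makes that term cancel.

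## 3 The CGD Method and Theory

### 3.1 Formally defining leakage

A *policy* is any map $\pi$ from documents to redacted documents, which we regard as a set disjoint from $\mathcal Y$. For $D=(x_1,\dots,x_M)$, let $D^{i,\pi}$ be the corpus with $x_i$ replaced by $\pi(x_i)$. Our algorithms accept such corpora too.

**Definition 1 (Leakage).** The leakage of an algorithm $\mathcal A$ on $M$ documents is

$$\mathrm{Leak}_{P,\pi}(\mathcal A)=\sum_{i=1}^M\mathbb E_{D\sim P^M}\,\mathrm{KL}\big(\mathcal A(D)\,\|\,\mathcal A(D^{i,\pi})\big).$$

The divergence is between distributions over released models. We write $\mathrm{Leak}_P$ when $\pi$ replaces the entire document by `<MASK>`.

A bound on $\mathrm{Leak}_P$ holds for all policies at once, because the algorithm can treat any redacted document as fully masked. It need not know what counts as a secret.

**Proposition 2 (What leakage controls).** *Let $D\sim P^M$, $W=\mathcal A(D)$ and $\Lambda=\mathrm{Leak}_{P,\pi}(\mathcal A)$.*

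1. *We have $I(W;D\mid\pi(x_1),\dots,\pi(x_M))\le\Lambda$. In particular, $I(W;D)\le\mathrm{Leak}_P(\mathcal A)$.*
2. *Suppose that for $x\sim P$, a secret $f(x)$ can be guessed from $\pi(x)$ with probability at most $e^{-s}$, where $s>0$. For each $i$, let an attacker guess $f(x_i)$ from $W$, $P$ and $D^{i,\pi}$. The expected number of correct guesses is at most $\frac2s(\Lambda+Me^{-s/2})$.*
3. *For uniform $i$, every $\epsilon>0$ and every event $E$,*

$$\Pr[(i,D,\mathcal A(D))\in E]\le e^\epsilon\Pr[(i,D,\mathcal A(D^{i,\pi}))\in E]+\frac{\Lambda}{M(\epsilon-1+e^{-\epsilon})}.$$

Part 1 protects all secrets jointly, as the uniform confidentiality of Zhao et al. does. Part 3 resembles their Bayesian confidentiality. It is stronger in that the distinguisher sees the secret, and weaker in that the rest of the corpus is random.

### 3.2 Committee-guided distillation

Fix a base learner $A$ on $n$ documents. We first describe CGD for a finitely supported prior $\mu$ over distributions $P$ with $L_P(A)<\infty$. Section 3.3 removes the prior. Under $\mu$, we draw a distribution $\theta\sim\mu$ and then draw all documents i.i.d. from $\theta$.

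**Teachers.** For $S\in\mathcal Y^n$, let $p_S$ be the output of $A$ averaged over its randomness and over the orderings of $S$. By Jensen's inequality, averaging does not increase the loss. For a finite list $Z=(z_1,\dots,z_k)$, put $p_S(Z)=\prod_jp_S(z_j)$.

The committee of a corpus $T$ of $m\ge n$ documents is

$$G_T(Z)=\prod_{S\subseteq T,\ |S|=n}p_S(Z)^{1/\binom mn},$$

where subsets are chosen by position. Note that $G_T(Z)=\prod_jG_T(z_j)$.

**Student.** Let $J(Z)=\mathbb E\,p_S(Z)$, with $S$ drawn under the prior. For each $k$, this is a distribution on lists of length $k$. It does not depend on the training corpus. Given $Z$, the student is the model

$$Q_Z(z)=J(Z,z)/J(Z).$$

**Synthetic corpus.** Fix an integer $\beta\ge2$ and let $w_k=(1-e^{-1/n})e^{-k/n}$ for $k\ge0$. Define

$$u_T(Z)=w_{|Z|}\frac{G_T(Z)^\beta}{J(Z)^{\beta-1}},\qquad U_T=\sum_Zu_T(Z),\qquad \nu_T=\frac{u_T}{U_T},$$

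with $u_T(Z)=0$ when $G_T(Z)=0$. The distribution $\nu_T$ favours text that the committee predicts and the student would not yet have predicted.

If $T$ has positive probability under the prior, then $p_S\le J/\Pr[S]$ for every $S\subseteq T$. Hence $w_0\le U_T<\infty$, and $\nu_T$ is well defined.

> **Algorithm 1: CGD**
>
> **Input:** a corpus of $M>r:=\beta n$ documents, at most one of them redacted.
>
> 1. Draw $m\in\{r+1,\dots,M\}$ with probability $1/(\Gamma m)$, where $\Gamma=\sum_{j=r+1}^M1/j$.
> 2. Let $T$ be the first $m$ documents, dropping the redacted one if it is among them.
> 3. Draw $Z\sim\nu_T$ and release $Q_Z$. If $T$ has probability zero under the prior, release the uniform model instead.

### 3.3 Theoretical analysis

All proofs are in Appendix A. Under the prior, let $S$ be a sample of $n$ documents, $D$ a separate sample of $M$ documents, and $z$ one more document. Define

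$$\ell=\mathbb E[-\ln p_S(z)],\qquad h_m=H(x_{m+1}\mid x_1,\dots,x_m),\qquad I_*=I(S;D).$$

The number $h_m$ is the best average loss achievable from $m$ documents, and it is nonincreasing in $m$. Thus $\Delta:=\ell-h_{M+2n}\ge0$. Let $F_m=\mathbb E\ln U_T$ for a sample $T$ of $m$ documents.

**Proposition 3 (Loss).** $\displaystyle \mathbb E_\theta L_\theta(\mathrm{CGD})\le\ell+\frac{\Delta+1/n}{\beta-1}.$

If the student missed a document that the committee predicts, appending that document would greatly increase the weight of the list. Such lists are therefore rarely drawn.

**Proposition 4 (Leakage).** $\displaystyle \mathbb E_\theta\,\mathrm{Leak}_\theta(\mathrm{CGD})\le\frac{F_r-F_M}{\Gamma}.$

Both $F_r$ and $F_M$ can be arbitrarily large, since they reflect everything the data reveal about $\theta$. The next proposition shows that this part cancels.

**Proposition 5 (Cancellation).**

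$$F_r\le(\beta-1)I_*,\qquad F_M\ge(\beta-1)I_*-\tfrac32(\beta n\Delta+1).$$

Loss and leakage are convex in the algorithm, so a standard minimax argument removes the prior.

**Proposition 6 (Removing the prior).** *Fix the sample sizes and a policy. Let $a$ range over algorithms, or over pairs of algorithms. For each $P$ in some set, let $f_P(a)$ be a positive combination of losses and leakages under $P$, minus a finite constant depending on $P$. Suppose that for every finitely supported prior, some $a$ satisfies $\mathbb E_\theta f_\theta(a)\le0$. Then a single $a$ satisfies $f_P(a)\le0$ for all $P$ in the set.*

**Theorem 7 (Main theorem).** *Let $\mathcal Y$ be finite and let $A$ be any learner on $n$ documents. Let $0<\alpha\le1$, $B>1$ and $M\ge4Bn/\alpha$. There exist an algorithm $\mathcal A$ on $M$ documents and a learner $A^+$ on $M+2n$ documents such that, for every $P$ with $L_P(A)<\infty$,*

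$$L_P(\mathcal A)+\frac{\alpha^2\ln B}{16n}\,\mathrm{Leak}_P(\mathcal A)\ \le\ L_P(A)+\alpha\Big(L_P(A)-L_P(A^+)+\frac1n\Big).\tag{1}$$

*In particular,*

$$K_P(\mathcal A)\le(1+\alpha)K_P(A)+\frac\alpha n,\qquad \mathrm{Leak}_P(\mathcal A)\le\frac{32\,nK_P(A)+16}{\alpha^2\ln B}.\tag{2}$$

The algorithm knows neither $P$ nor $K_P(A)$. The base learner may store its entire input, and its loss need not be bounded. The leakage in (2) is a total over the corpus, so its decay in $B$ cannot be obtained by ignoring the extra documents.

Inequality (1) says more than (2). A source may have structure that no learner can discover at the available sample sizes, which inflates $K_P(A)$. By (1), substantial leakage occurs only on distributions where $\mathcal A$ or $A^+$ actually improves on $A$.

When a screening policy is available, the bound can be localized to the flagged text. An *infilling learner* $A'$ maps $n$ documents to a conditional model $Q(\cdot\mid\pi(z))$. Its excess loss is

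$$K_{P,\pi}(A')=\mathbb E[-\ln Q(z\mid\pi(z))]-H_P(z\mid\pi(z)).$$

**Theorem 8 (Leakage about flagged text).** *Let $\mathcal Y$ be finite. Fix a policy $\pi$, a learner $A$ and an infilling learner $A'$, both on $n$ documents. For every $m>n$ and $\lambda>0$, there is an algorithm $\mathcal A$ on $m$ documents such that, for every $P$,*

$$K_P(\mathcal A)+\frac\lambda m\,\mathrm{Leak}_{P,\pi}(\mathcal A)\le\frac m{m-n}K_P(A)+\lambda K_{P,\pi}(A').$$

Take $m=2n$, fix targets $\kappa,\kappa'>0$, and set $\lambda=\kappa/\kappa'$. Whenever $K_P(A)\le\kappa$ and $K_{P,\pi}(A')\le\kappa'$, the excess loss is at most $3\kappa$ and the leakage per document is at most $3\kappa'$. The policy may flag text that is essential for prediction.

Masking whole documents, with $A'=A$, $m=2n$ and $\lambda=1$, gives the first bound in the abstract:

$$K_P(\mathcal A)+\frac{\mathrm{Leak}_P(\mathcal A)}{2n}\le3K_P(A)\qquad\text{for every }P.\tag{3}$$

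## 4 A Lower Bound

We next show that the scale $nK$ is correct. The proof adapts the fingerprinting method (Bun, Steinke and Ullman, 2017), which Livni (2023) applied to mutual information. The resulting decay in $M$ parallels the Gaussian example of Feldman, Kornowski and Lyu (2025).

**Theorem 9.** *Let $c\ge1$, $n+1\ge24c$, $\mathcal Y=\{0,1\}^d$ and $\kappa=d/(n+1)$. Some learner on $n$ documents has excess loss at most $\kappa$ on every product distribution. If an algorithm on $M$ documents has excess loss at most $c\kappa$ on every product distribution, then on one of them*

$$I(W;D)\ge\frac{n}{36\,cM}\cdot n\kappa.$$

*The released model $W$ need not be a product distribution.*

By Proposition 2, the leakage bounds in (2) and (3) are therefore optimal up to constant factors when $\alpha$ and $B$ are fixed.

The example also shows why excess loss is the appropriate scale. Prefix every document with the same unknown string, and append fresh uniform digits. The prefix makes the information needed to describe a good model arbitrarily large. The digits make the entropy of a document arbitrarily large. Neither changes the achievable $\kappa$, so neither changes our upper bounds.

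## 5 Conclusion

For i.i.d. documents and whole-document log loss, any learner can be replaced, at constant data overhead, by one with comparable excess loss and expected leakage per document of the same order. No smaller order is possible in general.

We have not determined the best dependence on the overhead. Our upper bound decays as $1/\log B$ and our lower bound as $1/B$. We also leave open whether efficient algorithms can achieve these bounds for useful model classes.

## 6 Broader Impact

These results limit how much memorization can be defended as necessary for perplexity. They do not certify any existing model. An average-case bound does not protect a particular outlier or an adversarially planted canary. A secret shared across many documents may be a property of $P$, in which case our measure does not count it. Redaction and worst-case methods are still needed in those situations.

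## References

- M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. 2026. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
- G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. 2021. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.
- M. Bun, T. Steinke, J. Ullman. 2017. Make up your mind: The price of online queries in differential privacy. *SODA*.
- N. Carlini et al. 2019. The secret sharer. *USENIX Security*.
- N. Carlini et al. 2021. Extracting training data from large language models. *USENIX Security*.
- C. Dimitrakakis, B. Nelson, A. Mitrokotsa, B. Rubinstein. 2014. Robust and private Bayesian inference. *ALT*.
- V. Feldman. 2020. Does learning require memorization? A short tale about a long tail. *STOC*.
- V. Feldman, G. Kornowski, X. Lyu. 2025. Trade-offs in data memorization via strong data processing inequalities. *COLT*.
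- V. Feldman, T. Steinke. 2018. Calibrating noise to variance in adaptive data analysis. *COLT*.
- A. Ganesh, B. McMahan, M. Nasr, T. Steinke, A. Thakurta. 2025. Hush! Protecting secrets during model training. arXiv:2506.00201.
- B. Ghazi, R. Kumar, P. Manurangsi, T. Steinke. 2022. Algorithms with more granular differential privacy guarantees. arXiv:2209.04053.
- M. Hardt, G. Rothblum. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- R. Livni. 2023. Information theoretic lower bounds for information theoretic upper bounds. *NeurIPS*.
- F. McSherry, K. Talwar. 2007. Mechanism design via differential privacy. *FOCS*.
- M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, A. Xu. 2016. Information-theoretic analysis of stability and bias of learning algorithms. *ITW*.
- V. Tresp. 2000. A Bayesian committee machine. *Neural Computation*.
- N. Vyas, S. Kakade, B. Barak. 2023. On provable copyright protection for generative models. arXiv:2302.10870.
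- Y.-X. Wang, S. Fienberg, A. Smola. 2015. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*.
- Y.-X. Wang, J. Lei, S. Fienberg. 2016. On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms. *Privacy in Statistical Databases*.
- A. Xu, M. Raginsky. 2022. Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory*.
- T. Zhang. 2006. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*.
- X. Zhao, L. Li, Y.-X. Wang. 2022. Provably confidential language modelling. arXiv:2205.01863.

## A Appendix: Proofs of Technical Results

We use the chain rule, data processing, and the joint convexity and weak lower semicontinuity of KL divergence. We also use the Donsker–Varadhan inequality

$$\mathbb E_\rho\,g\le\mathrm{KL}(\rho\|\sigma)+\ln\mathbb E_\sigma e^g.\tag{DV}$$

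### Proof of Proposition 2

Let $\Lambda_i$ be the $i$-th term in Definition 1. It equals the divergence between the laws of $(D,\mathcal A(D))$ and $(D,\mathcal A(D^{i,\pi}))$. We may assume $\Lambda<\infty$.

*Part 1.* The documents are independent given $Y=(\pi(x_j))_j$. Therefore

$$I(W;D\mid Y)=\sum_iI(W;x_i\mid Y,x_{<i})\le\sum_iI(W;x_i\mid D^{i,\pi}).$$

The $i$-th term on the right is the minimum of $\mathbb E\,\mathrm{KL}(\mathcal A(D)\|\sigma(D^{i,\pi}))$ over kernels $\sigma$. It is therefore at most $\Lambda_i$.

*Part 2.* If the model is trained on $D^{i,\pi}$, the attacker's view is independent of $x_i$ given $\pi(x_i)$. The guess then succeeds with probability at most $e^{-s}$. Let $q_i$ be the success probability when the model is trained on $D$. Applying (DV) to $s/2$ times the indicator of success gives

$$\tfrac s2q_i\le\Lambda_i+\ln(1+e^{-s/2})\le\Lambda_i+e^{-s/2}.$$

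Sum over $i$.

*Part 3.* Let $X$ be the log-likelihood ratio of the two laws. Under the first law, $\mathbb EX=\Lambda/M$ and $\mathbb Ee^{-X}\le1$. The function $x-1+e^{-x}$ is nonnegative, and it is increasing for $x>0$. Markov's inequality gives

$$\Pr[X>\epsilon]\le\frac{\Lambda}{M(\epsilon-1+e^{-\epsilon})}.$$

Outside this event, the likelihood ratio is at most $e^\epsilon$. ∎

### Proof of Proposition 3

Fix $m$ and a corpus $T$ of positive probability. If $u_T(Z)>0$ and $G_T(z)>0$, then

$$u_T(Z,z)=e^{-1/n}\,u_T(Z)\,G_T(z)^\beta Q_Z(z)^{1-\beta}.$$

Let $R(Z)=\sum_{z:G_T(z)>0}G_T(z)^\beta Q_Z(z)^{1-\beta}$. Sum the identity over $Z$ and $z$. Each list occurs at most once on the left, so

$$\mathbb E_{Z\sim\nu_T}R(Z)\le e^{1/n},\qquad\text{and hence}\qquad\mathbb E_{Z\sim\nu_T}\ln R(Z)\le1/n.$$

Let $t$ be the law of a fresh document given $T$. Since $\ell<\infty$, $G_T$ is positive on the support of $t$. Jensen's inequality gives

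$$\mathbb E_{z\sim t}\big[\beta\ln G_T(z)-(\beta-1)\ln Q_Z(z)-\ln t(z)\big]\le\ln R(Z).$$

Average over $T$ and $Z$. The first term becomes $-\beta\ell$ and the third becomes $h_m$. Since $Z$ is independent of the fresh document given $T$, the second becomes $(\beta-1)L_m$, where $L_m$ is the average loss for this $m$. Thus

$$L_m\le\ell+\frac{\ell-h_m+1/n}{\beta-1}\le\ell+\frac{\Delta+1/n}{\beta-1}.$$

Average over $m$. ∎

### Proof of Proposition 4

Let $T$ have $m>r$ documents, and let $T_{-i}$ omit the $i$-th. Each $n$-subset lies in $m-n$ of the corpora $T_{-i}$, and

$$\frac{m-n}{m\binom{m-1}n}=\frac1{\binom mn}.$$

Hence $G_T=\prod_iG_{T_{-i}}^{1/m}$, and so $u_T=\prod_iu_{T_{-i}}^{1/m}$. For every $Z$ in the support of $\nu_T$, it follows that

$$\sum_{i=1}^m\ln\frac{\nu_T(Z)}{\nu_{T_{-i}}(Z)}=\sum_{i=1}^m\ln U_{T_{-i}}-m\ln U_T.$$

Each log-ratio has an integrable negative part, so we may take expectations term by term:

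$$\sum_{i=1}^m\mathbb E\,\mathrm{KL}(\nu_T\|\nu_{T_{-i}})=m(F_{m-1}-F_m).$$

For a fixed $m$, masking a document with index above $m$ has no effect. The map $Z\mapsto Q_Z$ does not depend on the corpus. By data processing and joint convexity,

$$\mathbb E_\theta\,\mathrm{Leak}_\theta(\mathrm{CGD})\le\sum_{m=r+1}^M\frac{m(F_{m-1}-F_m)}{\Gamma m}=\frac{F_r-F_M}\Gamma.\qquad∎$$

### Proof of Proposition 5

*Upper bound.* For samples $S_1,\dots,S_\beta$ of size $n$, define

$$\Phi(S_1,\dots,S_\beta)=\sum_{Z:J(Z)>0}w_{|Z|}\frac{\prod_bp_{S_b}(Z)}{J(Z)^{\beta-1}}.$$

Let $T$ have $r=\beta n$ documents. In a uniformly random ordered partition of $T$ into $\beta$ blocks of size $n$, each block is a uniform $n$-subset. Thus $G_T^\beta$ is the geometric mean of $\prod_bp_{S_b}$ over these partitions.

By Hölder's inequality, $\ln U_T$ is at most the average of $\ln\Phi$ over the partitions. By exchangeability, $F_r\le\mathbb E\ln\Phi(S_1,\dots,S_\beta)$, where all blocks are drawn from the same $\theta$.

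If the blocks are instead independent with the same marginals, the definition of $J$ gives

$$\mathbb E\,\Phi=\sum_Zw_{|Z|}J(Z)=1.$$

Apply (DV) to $\ln\Phi$, comparing the joint law with the product of its marginals:

$$F_r\le\sum_{b=2}^\beta I(S_b;S_1,\dots,S_{b-1})\le(\beta-1)I_*.$$

The last step uses exchangeability and $(\beta-1)n\le M$.

*Lower bound.* Draw $k$ uniformly from $\{n,\dots,2n-1\}$. Let $Z_k$ consist of $k$ fresh documents from the same $\theta$ as $D$. Since $\ell<\infty$, we have $u_D(Z_k)>0$ almost surely. Jensen's inequality, applied conditionally on $D$, gives

$$F_M\ge\mathbb E\ln\frac{u_D(Z_k)}{\frac1n\Pr[Z_k\mid D,k]}.\tag{4}$$

For each fixed $k$, we have three facts:

- $\mathbb E[-\ln G_D(Z_k)]=k\ell$.
- $\mathbb E[-\ln J(Z_k)]\ge H(Z_k)\ge I_*+H(Z_k\mid D)$. The first inequality holds because $J$ is a distribution on $\mathcal Y^k$, and the second because $k\ge n$.
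- $H(Z_k\mid D)=h_M+\dots+h_{M+k-1}\ge kh_{M+2n}$.

Given $k$, the expectation in (4) is therefore at least

$$\ln(nw_k)-\beta k\ell+(\beta-1)I_*+\beta H(Z_k\mid D)\ \ge\ \ln(nw_k)+(\beta-1)I_*-\beta k\Delta.$$

We have $\mathbb Ek=(3n-1)/2$. The inequality $1-e^{-x}\ge xe^{-x/2}$ for $x\ge0$ gives

$$\mathbb E\ln(nw_k)\ge-\frac1{2n}-\frac{3n-1}{2n}=-\frac32.$$

Since $\Delta\ge0$, averaging over $k$ proves the claim. ∎

### Proof of Proposition 6

An algorithm specifies, for each of finitely many inputs, a probability measure on the simplex of models. Algorithms thus form a compact convex set in the weak topology, and so do pairs of algorithms.

The loss is nonnegative, affine and lower semicontinuous, because $Q\mapsto-\ln Q(z)$ is nonnegative and lower semicontinuous. The leakage is nonnegative, convex and lower semicontinuous. So each $f_P$ is convex, lower semicontinuous and bounded below, possibly taking the value $+\infty$.

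Fix $P_1,\dots,P_k$ and let

$$\mathcal C=\{v\in\mathbb R^k:\text{some }a\text{ has }f_{P_j}(a)\le v_j\text{ for all }j\}.$$

This set is convex, upward closed and bounded below. It is closed by compactness and lower semicontinuity. The hypothesis for the uniform prior shows that it is nonempty.

Suppose $0\notin\mathcal C$. Strict separation gives a probability vector $\mu$ with $\inf_{v\in\mathcal C}\mu\cdot v>0$. Since $\mathcal C$ is bounded below, we can perturb $\mu$ to have full support while keeping this infimum positive. The hypothesis for that prior gives an $a$ with $\sum_j\mu_jf_{P_j}(a)\le0$. All these values are finite, so they form a point of $\mathcal C$, a contradiction.

Hence every finite collection of the closed sets $\{a:f_P(a)\le0\}$ has a common point. By compactness, all of them do. ∎

### Proof of Theorem 7

Take $\beta=\lceil2/\alpha\rceil+1$. Then $3\le\beta\le4/\alpha$, $1/(\beta-1)\le\alpha/2$, and $M\ge Br>r$. For $m>r\ge3$,

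$$\frac1m\ge\frac3{4(m-1)}\ge\frac34\ln\frac m{m-1},$$

so $\Gamma\ge\frac34\ln B$.

Fix a finitely supported prior on $\{P:L_P(A)<\infty\}$. Propositions 3, 4 and 5 give

$$\mathbb E_\theta L_\theta(\mathrm{CGD})\le\ell+\frac\alpha2\Big(\Delta+\frac1n\Big),\qquad\mathbb E_\theta\,\mathrm{Leak}_\theta(\mathrm{CGD})\le\frac{8n}{\alpha\ln B}\Big(\Delta+\frac1n\Big).$$

Define

$$f_P(\mathcal A,A^+)=L_P(\mathcal A)+\frac{\alpha^2\ln B}{16n}\mathrm{Leak}_P(\mathcal A)+\alpha L_P(A^+)-(1+\alpha)L_P(A)-\frac\alpha n.$$

Let $A^+$ be the Bayes predictor from $M+2n$ documents. Its average loss is $h_{M+2n}=\ell-\Delta$. Therefore

$$\mathbb E_\theta f_\theta(\mathrm{CGD},A^+)\le(1+\alpha)\big(\ell-\mathbb E_\theta L_\theta(A)\big)\le0.$$

Proposition 6 yields one pair $(\mathcal A,A^+)$ that satisfies (1) for every $P$ with $L_P(A)<\infty$.

Since $L_P(A^+)\ge H(P)$, inequality (1) implies

$$K_P(\mathcal A)+\frac{\alpha^2\ln B}{16n}\mathrm{Leak}_P(\mathcal A)\le(1+\alpha)K_P(A)+\frac\alpha n.$$

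Both terms on the left are nonnegative and $\alpha\le1$, which gives (2). ∎

### Proof of Theorem 8

By Proposition 6, it suffices to prove the inequality on average for each finitely supported prior over distributions for which the right side is finite.

The algorithm draws $V$ from the posterior of $\theta$ given its input, whether or not a document is redacted. It releases the model $q_V$, where

$$q_v(y)=\Pr[z=y\mid V=v].$$

This conditional probability refers to the experiment in which $\theta\sim\mu$, $D\sim\theta^m$, $z\sim\theta$, and $V$ is drawn from the posterior given $D$. The map $v\mapsto q_v$ is fixed in advance. Releasing $V$ itself could incur infinite loss.

*Leakage.* By data processing, the average of the $i$-th leakage term is at most the expected divergence between the two posteriors. That divergence is

$$I(\theta;x_i\mid D^{i,\pi})=H(x_i\mid D^{i,\pi})-H(x_i\mid\theta,\pi(x_i))\le\mathbb E_\theta K_{\theta,\pi}(A').\tag{5}$$

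The inequality holds because $A'$, trained on $n$ of the other $m-1$ documents, is one way to predict $x_i$ from $D^{i,\pi}$.

*Loss.* Since $V$ and $z$ are independent given $D$, the average loss is

$$H(z\mid V)=h_m+I(z;D\mid V).$$

Draw $z'\sim V$. Given $D$, the variables $\theta$ and $V$ are i.i.d. Hence $(V,D,z)$ has the same law as $(\theta,D,z')$, and

$$I(z;D\mid V)=I(z';D\mid\theta)=\sum_{j=1}^ma_j,$$

where

$$a_j=I(z';x_j\mid\theta,x_{<j})=H(x_j\mid\theta)-H(x_j\mid\theta,z',x_{<j}).$$

The documents are exchangeable given $(\theta,z')$, and conditioning reduces entropy. So $a_j$ is nondecreasing in $j$. Therefore

$$\frac{m-n}m\sum_{j=1}^ma_j\le I(z';x_{>n}\mid\theta,x_{\le n})\le I(z';x_{>n}\mid x_{\le n})=h_n-h_m.$$

The second inequality uses the independence of $z'$ and $\theta$ given $D$. The equality holds because $(D,z')$ has the law of $(D,z)$.

Let $\bar H=\mathbb E_\theta H(\theta)$ be the average entropy of the source, so that $\bar H\le h_m$. The average excess loss is at most

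$$h_m-\bar H+\frac m{m-n}(h_n-h_m)\le\frac m{m-n}(h_n-\bar H)\le\frac m{m-n}\mathbb E_\theta K_\theta(A).$$

Adding $\lambda/m$ times the sum of (5) over $i$ completes the proof. ∎

### Proof of Theorem 9

*The learner.* For a coordinate with bias $\vartheta$ and $N$ ones among the $n$ documents, predict $\hat p=(N+1)/(n+2)$. The binomial distribution satisfies $\vartheta\,\mathbb E[1/(N+1)]\le1/(n+1)$, and symmetrically for the zeros. Since KL divergence is at most $\chi^2$ divergence, the excess loss on this coordinate is at most

$$\mathbb E\Big[\frac{\vartheta^2}{\hat p}+\frac{(1-\vartheta)^2}{1-\hat p}\Big]-1\le\frac{n+2}{n+1}-1=\frac1{n+1}.$$

Summing over the coordinates gives $\kappa$.

*The lower bound.* Draw the bias vector $\theta$ uniformly from $[0,1]^d$, and let $z$ be a fresh document. Let $\hat\theta_t$ be the probability that $W$ assigns to a one in position $t$ after the prefix $z_{<t}$. Put $a_t=\hat\theta_t-\theta_t$. The chain rule and Pinsker's inequality give

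$$\sum_t\mathbb Ea_t^2\le\frac{c\kappa}2=dv,\qquad\text{where }v=\frac c{2(n+1)}\le\frac1{48}.$$

Let $N_t$ count the ones in position $t$ of $D$, and put $s_t=N_t-M\theta_t$. The posterior of $\theta$ given $D$ is a product of Beta distributions. Thus, given $(D,W,z_{<t})$, the mean of $\theta_t$ is $(N_t+1)/(M+2)$. It follows that $s_t$ and $2\theta_t-1$ have the same conditional mean, namely $(2N_t-M)/(M+2)$. Also $\mathbb E[\theta_ts_t]=0$. Hence

$$\mathbb E[a_ts_t]=\mathbb E[\hat\theta_t(2\theta_t-1)]=\tfrac16+\mathbb E[a_t(2\theta_t-1)].$$

Since $\mathbb E(2\theta_t-1)^2=1/3$, the Cauchy–Schwarz inequality gives

$$\sum_t\mathbb E[a_ts_t]\ge d\Big(\tfrac16-\sqrt{v/3}\Big)\ge\frac d{12}.$$

Condition on $(\theta,z)$, and for $\tau>0$ let

$$g=\tau\sum_ta_ts_t-\frac{\tau^2M}8\sum_ta_t^2.$$

Under the product of the marginals of $W$ and $D$, Hoeffding's lemma gives $\mathbb Ee^g\le1$. The document $z$ is independent of $(W,D)$ given $\theta$, so (DV) yields

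$$I(W;D\mid\theta)\ge\frac{\tau d}{12}-\frac{\tau^2Mdv}8.$$

With $\tau=1/(3Mv)$, the right side equals

$$\frac d{72Mv}=\frac{(n+1)^2\kappa}{36\,cM}\ge\frac{n^2\kappa}{36\,cM}.$$

Some value of $\theta$ attains at least this average. ∎
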